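# The Number of Channels Needed to Reach the Square-Root Bound in Data Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data broadcast problem, messages are sent forever on parallel channels so as to minimize the average response time. The usual benchmark is the square-root bound, which treats $C$ channels as a divisible resource. Kenyon and Schabanel observed that it can be arbitrarily far from the optimum when the messages have different lengths. We ask how many additional channels make up for this.

We work in their model (continuous time, no preemption, a message may be in progress on several channels at once), with zero broadcast costs. If the lengths differ by a factor of at most $\Delta\geqslant2$, the worst-case number of additional channels needed to reach the square-root bound of $C$ channels is $\log_2\log_2\Delta+\Theta(\log C)$, up to an additive constant. The second term is necessary even when all lengths are equal. We also determine, within a universal constant factor, the worst-case ratio between the optimum and the bound on $C$ channels. For fixed $C$ it is $\Theta(\Delta^{1/(2^{C+1}-2)})$.

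## 1 Introduction

### 1.1 Motivation

The square-root rule gives a message of length $\ell$ and popularity $p$ a share of the bandwidth proportional to $\sqrt{p\ell}$. It predicts a response time inversely proportional to the number of channels. A real schedule may fall far short of this prediction, because a long message holds its channel while requests for short ones accumulate.

Kenyon and Schabanel [9] give a striking example. For $C+1$ messages of lengths $1,L,\dots,L^C$, the prediction is $\Theta(1)$ and the optimum on $C$ channels is $\Theta(L^{1/2^C})$. One more channel brings the optimum down to $\Theta(1)$.

This suggests measuring the error of the rule in channels. If a designer has sized a system by the square-root rule, how many channels must be added before the predicted response time can actually be delivered?

### 1.2 Problem definition

The input consists of messages $M_1,\dots,M_m$ with *lengths* $\ell_i>0$ and *popularities* $p_i>0$ summing to 1. A channel carries one broadcast at a time, without interruption, and may remain idle. Different channels are unconstrained; in particular, they may carry overlapping broadcasts of the same message.

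A request for $M_i$ at time $t$ waits for a time $\mathrm{wait}_i(t)$, until the next start of $M_i$. The *cost* of a schedule is
$$\limsup_{T\to\infty}\frac1T\int_0^T\sum_ip_i\,\mathrm{wait}_i(t)\,dt ,$$
and $\mathrm{OPT}_C$ is the infimum of the cost on $C$ channels. This is the model of [9] with zero broadcast costs, an assumption kept throughout. The *square-root bound* [9, Lemma 5] is then
$$\mathrm{OPT}_C\geqslant \mathrm{LB}(C)=\frac{W^2}{2C},\qquad W=\sum_i\sqrt{p_i\ell_i}.$$

Consider all instances with $\ell_{\max}/\ell_{\min}\leqslant\Delta$. We define:

- $N(C,\Delta)$, the least $N$ such that $\mathrm{OPT}_N\leqslant\mathrm{LB}(C)$ for all of them;
- $\Gamma(C,\Delta)$, the supremum of $\mathrm{OPT}_C/\mathrm{LB}(C)$ over them.

We write $\lg=\log_2$ and $\lambda=\lg\lg\max(\Delta,2)$.

### 1.3 Background

For unit lengths and slotted time, the square-root bound goes back to Ammar and Wong [1]. Bar-Noy, Bhatia, Naor and Schieber [2] extend it to several channels and obtain constant-factor approximations. Kenyon, Schabanel and Young [10] give an approximation scheme for a constant number of channels.

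For non-uniform lengths, Vaidya and Hameed [13] study heuristics, and Foltz, Xu and Bruck [6] study a two-channel model. The closest work is [9], which gives a 3-approximation on one channel, based on a strengthened lower bound. Its example shows that $\Gamma(C,\Delta)=\Omega(\Delta^{1/(C2^C)})$ for fixed $C$. Schabanel [12] considers the variant in which broadcasts can be preempted.

Additive bounds on the number of channels appear in windows scheduling, where every gap between two broadcasts has a hard limit. There Bar-Noy and Ladner [3] showed that $h+O(\log h)$ channels suffice for unit-length messages of total density $h$. Arbitrary lengths are treated in [4], and perfectly periodic schedules on several servers in [5]. These works constrain every gap, whereas our schedules gain much from tolerating rare long gaps. We know of no earlier study of $N(C,\Delta)$.

### 1.4 The results

Our main result (Theorems 7 and 8) is that there are universal constants $c,K>0$ such that, for all $C\geqslant1$ and $\Delta\geqslant1$,
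$$C+\lambda+c\lg C-K\;\leqslant\;N(C,\Delta)\;\leqslant\;C+\lambda+K\lg(2C).$$
The upper bound also holds, instance by instance, with $1/p_{\min}$ in place of $\Delta$. For example, under Zipf popularities with a fixed exponent, $\lg\lg m+O(\log 2C)$ additional channels suffice whatever the lengths are.

The two terms have different causes. The term $\lambda$ pays for long messages blocking short ones. The term $\log C$ pays for the impossibility of fitting many different periods together. It is present even for $\Delta=1$, and our proof of this uses messages popular enough to occupy more than one channel.

We then obtain (Theorem 10), uniformly in both parameters,
$$\Gamma(C,\Delta)=\Theta\!\left(\frac{C\,\Delta^{1/(2^{C+1}-2)}}{1+(C-\lambda)^+}\right).$$
For every $C\geqslant2$ the exponent is larger than the one given by the example of [9]. Moreover, $\Gamma(C,\Delta)=(1+o(1))\,C/(C-\lambda)$ as $C-\lambda\to\infty$. Thus the square-root bound is asymptotically exact in the worst case when $C/(1+\lambda)\to\infty$.

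Two ingredients come from [9]. The instance of Lemma 5 is a retuned version of their example, and the channel added in Lemma 3 is their memoryless schedule with infinitesimal idle slots.

### 1.5 Organization of the paper

Section 2 fixes the notation. Section 3 collects the basic upper and lower bounds. Section 4 proves the lower bound on $N(C,\Delta)$, and Section 5 constructs the matching schedule. Section 6 determines $\Gamma(C,\Delta)$. The proof of Lemma 4 is in the Appendix.

## 2 Definitions and Notations

**The load.** The *load* at time $t$ is the number of broadcasts in progress. A family of broadcasts fits on $N$ channels exactly when its load never exceeds $N$: assign channels greedily in order of starting time. We write $\langle h\rangle$ for the time average of a periodic function $h$, and $x^\pm=\max(\pm x,0)$.

**The shares.** Multiplying all popularities by a constant multiplies all costs, and the bound $\mathrm{LB}$, by that constant. We therefore allow popularities that do not sum to 1. The *share* and the *ideal period* of $M_i$ are
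$$u_i=\sqrt{p_i\ell_i/2},\qquad \tau_i=\ell_i/u_i .$$
The total share $U=\sum_iu_i$ can be scaled to any positive value, and
$$W^2=2U^2,\qquad \mathrm{LB}(C)=U^2/C .$$
An instance may be specified by its lengths and shares. We write $u(X)$ for the total share of a set $X$ of messages.

**The gaps.** A *gap* of $M_i$ is the time between two consecutive starts of $M_i$. A gap $g$ contributes $p_ig^2/2=u_ig^2/\tau_i$ to the integral defining the cost. In particular, $M_i$ has cost $u_i$ and average load $u_i$ if it is broadcast with its ideal period.

**Lemma 1 (Algebraic form of the cost)** *In a periodic schedule of finite cost, let $L_i$ be the load due to $M_i$. Let $J_i$ be the sum, per unit of time, of $\ell_i(g/\tau_i-1)^2$ over the gaps of $M_i$. Then the cost of $M_i$ is $2u_i-\langle L_i\rangle+J_i$.*

**Proof.** Sum the identity $u_ig^2/\tau_i=2u_ig-\ell_i+\ell_i(g/\tau_i-1)^2$ over one period. □

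**Moments.** Let $Z$ be a sum of martingale differences bounded by 2, whose conditional variances sum to at most $V$ almost surely. Freedman's inequality [7] states that $\Pr\{|Z|\geqslant y\}\leqslant2\exp(-y^2/(2V+4y))$. Integrating it gives
$$\|Z\|_k=O(\sqrt{kV}+k)\qquad(k\geqslant2).\tag{1}$$

## 3 Technical results

### 3.1 Reductions

The following variant of [9, Lemma 3] lets us use random schedules for upper bounds and periodic schedules for lower bounds. The cost of a random schedule means the upper limit of its expected average cost over $[0,T]$.

**Lemma 2 (Periodic schedules suffice)** *If a random schedule on $N$ channels has cost at most $B$, then for every $\varepsilon>0$ some periodic schedule on $N$ channels has cost at most $B+\varepsilon$.*

**Proof.** Take $T$ large and an outcome whose average cost over $[0,T]$ is at most $B+\varepsilon/2$. In this outcome, every subinterval of $[0,T]$ containing no start of $M_i$ has length $O(\sqrt T)$, with constants depending on the instance.

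Keep the broadcasts that start in $[0,T]$, let them finish, broadcast each message once, and repeat this pattern. Within $[0,T]$, only requests in the last $O(\sqrt T)$ time units are delayed, each by $O(1)$. The appended part has length $O(1)$, and its requests wait $O(\sqrt T)$. The additional cost per period is $O(\sqrt T)$. □

### 3.2 Upper bounds

The first bound expresses the fact that each new channel takes the square root of the remaining loss.

**Lemma 3 (Reserve channels)** *Suppose $\sum p_i=1$, and let $D=\max(1,\ell_{\max}/W^2)$. Then $D\leqslant\min(\Delta,1/p_{\min})$ and*
$$\mathrm{OPT}_C\leqslant9\,W^2D^{1/(2^{C+1}-2)} .$$
*In particular, $\mathrm{OPT}_r\leqslant18W^2$ for $r=\lceil\lg\lg\max(D,4)\rceil$.*

**Proof.** The bound on $D$ follows from $W^2\geqslant\sum p_i\ell_i\geqslant\max(\ell_{\min},\,p_{\min}\ell_{\max})$. Rescale time so that $W=1$, and put $w_i=\sqrt{p_i\ell_i}$. We show by induction on $a\geqslant0$ that, for every $z\geqslant1$, some stationary random schedule on $a$ channels satisfies
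$$\sum_ip_i\,E\big[\min(\mathrm{wait}_i,\;z^{2^{a+1}-1})\big]\leqslant10z .\tag{2}$$
The empty schedule works for $a=0$.

For $a\geqslant1$, let $s=z^{2^{a+1}-2}$ and $\eta=1/(2z)$. On $a-1$ channels, run the schedule obtained for the parameter $z^2$. Its waiting times $\mathrm{wait}'_i$ satisfy $\sum p_iE[\min(\mathrm{wait}'_i,s)]\leqslant10z^2$.

Add an independent stationary channel which, while idle, starts each $M_i$ with $\ell_i\leqslant s$ at Poisson rate $\eta w_i/\ell_i$. One unit of idle time generates at most $\eta$ units of broadcasting on average. So this channel is busy with probability at most $\eta$. Once it is idle, it starts $M_i$ after a time $Y_i$ of mean at most $2\ell_i/(\eta w_i)$.

The broadcast in progress on this channel, if any, ends within time $s$. Hence, for $\ell_i\leqslant s$,
$$\mathrm{wait}_i\leqslant\mathbf 1_{\rm busy}\cdot\min(\mathrm{wait}'_i,s)+Y_i .$$
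By independence,
$$\sum_{\ell_i\leqslant s}p_iE[\mathrm{wait}_i]\leqslant10z^2\eta+2/\eta=9z .\tag{3}$$
A message with $\ell_i>s$ contributes at most $p_isz=w_i^2sz/\ell_i\leqslant w_iz$ to (2). This completes the induction.

Finally, take $a=C$ and choose $z$ so that $s=D$. Then (3) covers all the messages. The last assertion follows from $2^{r+1}-2\geqslant2^r\geqslant\lg D$. □

The second bound concerns messages that live on a single time scale. The *key* of $M_i$ is $\sigma_i=\min(\ell_i,\tau_i)$. A set $X$ has *overhead* at most $w$ if it has a random schedule on at most $u(X)+w$ channels, of cost at most $u(X)+w$. Overheads add when disjoint sets are given disjoint channels.

**Lemma 4 (One octave)** *A set of messages whose keys lie in an interval $[\sigma,2\sigma)$ has overhead $O(1)$.*

**Proof.** See the Appendix. □

### 3.3 Lower bounds

For $n\geqslant0$ and $G\geqslant16$, the *chain* with parameters $(n,G)$ consists of messages $M_0,\dots,M_n$ with
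$$u_a=2^{a-n}/4,\qquad \theta_a=4G^{-2^{n-a}},\qquad \ell_{a+1}=\ell_a/\theta_a\qquad(0\leqslant a\leqslant n).$$
The number $\ell_{n+1}$ is only a notation. We have $\theta_a\leqslant1/4$, the total share is less than $1/2$, and
$$\ell_n/\ell_0\leqslant G^{2^{n+1}-2},\qquad \ell_{n+1}/\ell_0\leqslant G^{2^{n+1}}.$$
Put $H_a=u_a^2/(8\theta_a)=4^{a-n}G^{2^{n-a}}/512$. Since $\theta_{a-1}=\theta_a^2/4$, we have $H_a=\theta_aH_{a-1}$.

**Lemma 5 (Chain)** *Let $0\leqslant a\leqslant n$. Let $I$ be an interval of length at least $\ell_{a+1}$, throughout which at most $a$ broadcasts of $M_0,\dots,M_a$ are in progress. Then the requests for these messages arriving in $I$ have total cost at least $H_a|I|$, even if waiting is counted only until the end of $I$.*

**Proof.** If $a=0$, then $M_0$ does not start inside $I$. The cost is at least $(u_0^2/\ell_0)|I|^2\geqslant H_0|I|$.

For $a\geqslant1$, let $X$ be the union of the broadcasts of $M_a$ contained in $I$. Each component of $X$ has length at least $\ell_a$ and leaves at most $a-1$ channels to the shorter messages. By induction, these messages cost at least $H_{a-1}|X|$. This suffices if $|X|\geqslant\theta_a|I|$.

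Otherwise, remove from $I$ the set $X$ and the last $\ell_a$ time units. What remains has measure at least $|I|/2$ and contains no start of $M_a$. It consists of at most $|X|/\ell_a+1\leqslant2\theta_a|I|/\ell_a$ intervals. By convexity, $M_a$ costs at least
$$\frac{u_a^2}{\ell_a}\cdot\frac{(|I|/2)^2}{2\theta_a|I|/\ell_a}=H_a|I| .\qquad\square$$

## 4 On the number of channels that are necessary

### 4.1 Messages of unit length

A unit-length message of share $f$ has ideal period $1/f$. We index such messages by $f$. The next lemma shows that, for suitable shares, nearly regular gaps are incompatible with a nearly constant load.

**Lemma 6 (Unavoidable fluctuations)** *There are constants $c_1\in(0,1]$ and $C_0$ such that, for every $C\geqslant C_0$, some finite set $F$ of shares, of sum at most $C/4$, has the following property.*

*Take any $f_*\in[C/4,C]$ and any periodic schedule of finite cost of the unit-length messages with shares in $F\cup\{f_*\}$. Then its load $L$ satisfies, for every real $A$,*
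$$\sum_fJ_f+\big\langle\,|A-L|+((L-A)^+)^2\,\big\rangle\geqslant c_1\lg C .\tag{4}$$

**Proof.** The idea is to choose shares that are halves of odd integers. With regular gaps, the fluctuation of the load then changes sign after one time unit, so every dip is followed by an equally large peak. We show that a small left-hand side in (4) leaves this effect intact in at least one frequency band.

*The instance.* Let $R$ be a large integer and $\varepsilon\leqslant1$ a small constant, both fixed at the end. Constants in $O(\cdot)$ are independent of them, and $o(\cdot)$ refers to $C\to\infty$.

Put $Q=\sqrt C/4$. For each power $q$ of $R$ in $[Q^{9/10},Q]$, define the *band*
$$F_q=\{q+\tfrac12,\ q+\tfrac32,\ \dots,\ 2q-\tfrac12\}.$$
Let $F$ be the union of the bands. Its sum is at most $2Q^2\leqslant C/4$. The number $\nu$ of bands is $\Theta(\log C/\log R)$. It suffices to derive a contradiction from the assumption that the left-hand side of (4) is at most $\varepsilon\nu$.

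*Step 1: choice of a window and a band.* For each $f$, delete every start that comes less than $1/(2f)$ after the last start kept. The resulting schedule is eventually periodic.

Each deleted start ends a gap with $(fg-1)^2\geqslant1/4$. So at most $4J_f$ starts are deleted per unit of time. A merged gap is an old gap $g$ plus less than $1/(2f)$, so its term is at most $2(fg-1)^2+1/2$. Thus $J_f$ at most doubles, and the left-hand side of (4) remains $O(\varepsilon\nu)$.

Let $x_f$ be the piecewise linear function equal to $n$ at the $n$th start of message $f$. Put $y_f(t)=x_f(t)-ft$ and $Y=A-L$. Then
$$L(t)=\sum_f\big(\lfloor x_f(t)\rfloor-\lfloor x_f(t-1)\rfloor\big).$$
The integral of $y_f'^2$ over a gap $g$ is $(fg-1)^2/g\leqslant2f(fg-1)^2$. By averaging, after a shift of time,
$$\int_0^5\big(|Y|+(Y^-)^2\big)+\sum_f\frac{\eta_f}f=O(\varepsilon\nu),\qquad\text{where }\eta_f=\int_0^5y_f'^2 .\tag{5}$$

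Let $E_q=q^{-1}\sum_{f\in F_q}\eta_f$, so that $\sum_qE_q=O(\varepsilon\nu)$. Averaging $\sum_j2^{-|j|}E_{qR^j}$ over the bands gives a band $q$, fixed from now on, such that
$$E_{qR^j}=O(\varepsilon2^{|j|})\quad\text{for every band }qR^j.\tag{6}$$
Since $Q\leqslant q^{10/9}$, the Cauchy–Schwarz inequality and (5) also give
$$\sum_f\sqrt{\eta_f}=O(Q\sqrt{\log Q})\leqslant q^{9/8}.\tag{7}$$

*Step 2: smoothing.* Norms in this proof are $L^2$ norms unless indicated. Write $\mathcal M_\delta h(t)$ for the average of $h$ over $[t-\delta,t]$, and $e(z)=e^{2\pi iz}$. Take $\delta=1/(4q)$ and define
$$\Phi_f(z)=\frac1\delta\int_0^\delta\lfloor z-fs\rfloor\,ds=z+\psi_f(z)+\text{const}.$$
Here $\psi_f(z)=\sum_{k\ne0}a_{f,k}\,e(kz)$ is an average of sawtooth functions. It satisfies $|\psi_f|\leqslant1/2$ and
$$|a_{f,k}|=\frac{|\sin\pi kf\delta|}{2\pi^2k^2f\delta}=O\Big(\frac1{|k|}\min\Big(1,\frac q{|k|f}\Big)\Big).$$
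The function $\Phi_f$ is nondecreasing, with Lipschitz constant at most $1+4q/f=O(q^{1/10})$.

Let $d_f(t)=\int_{t-\delta}^t|y_f'|$. Then $\mathcal M_\delta\lfloor x_f\rfloor(t)$ lies between $\Phi_f(x_f(t)-d_f(t))$ and $\Phi_f(x_f(t)+d_f(t))$. On $[1,5]$ we have $\|d_f\|\leqslant\delta\sqrt{\eta_f}$. By (7), replacing every $\mathcal M_\delta\lfloor x_f\rfloor$ by $\Phi_f(x_f)$ causes a total error of norm $O(q^{1/10-1+9/8})=o(\sqrt q)$. Hence on $[2,5]$, up to an error of norm $o(\sqrt q)$,
$$\mathcal M_\delta Y(t)=B(t)+\sum_f\big[\psi_f(x_f(t-1))-\psi_f(x_f(t))\big],\tag{8}$$
where $B(t)=A-\sum_f(x_f(t)-x_f(t-1))$. By (7), $\|B'\|\leqslant2q^{9/8}$.

*Step 3: only the chosen band matters.* We use an inequality of large sieve type, in the spirit of [8]. For a band $F_{q'}$, an integer $k\neq0$ and absolutely continuous functions $h_f$ on $[0,5]$,
$$\Big\|\sum_{f\in F_{q'}}h_f(t)\,e(kft)\Big\|^2=O\Big(\sum_{f\in F_{q'}}\big(\|h_f\|_\infty^2+k^{-2}\|h_f'\|^2\big)\Big).\tag{9}$$
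To prove it, cut $[0,5]$ into pieces of length $1/|k|$. On each piece the exponentials are orthogonal. On a piece starting at $t_0$, write $h_f(t)=h_f(t_0)+\int_{t_0}^th_f'$. Minkowski's inequality bounds the norm on this piece by
$$|k|^{-1/2}\Big[\Big(\sum_f|h_f(t_0)|^2\Big)^{1/2}+\int_{\rm piece}\Big(\sum_f|h_f'|^2\Big)^{1/2}\Big].$$
Square, apply Cauchy–Schwarz, and sum over the pieces to obtain (9).

For $q'=qR^j$ with $j\ne0$, apply (9) to $h_f=a_{f,k}\,e(ky_f)$ and sum the norms over $k$. By (6),
$$\Big\|\sum_{f\in F_{q'}}\psi_f(x_f)\Big\|=O\Big(\sqrt{q'2^{|j|}}\ \sum_{k\geqslant1}\frac1k\min\Big(1,\frac q{kq'}\Big)\Big)=O\big(\sqrt q\,(2/R)^{|j|/2}(1+|j|\log R)\big).$$
The total over $j\neq0$ is $O(\sqrt q\,R^{-1/2}\log R)$. The message $f_*$ contributes $O(1)$ to the sum in (8).

For the chosen band, apply (9) to $h_f=a_{f,k}\big(e(ky_f(t))-e(ky_f(0))\big)$. We have $|a_{f,k}|=O(k^{-2})$ and
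$$|e(ky_f(t))-e(ky_f(0))|^2=O(|k|\sqrt{\eta_f}).$$
By (6), both $\sum_{F_q}\eta_f$ and $\sum_{F_q}\sqrt{\eta_f}$ are $O(\sqrt\varepsilon\,q)$. The $k$th harmonic therefore has norm $O(|k|^{-3/2}\varepsilon^{1/4}\sqrt q)$, which is summable over $k$.

We conclude that, on $[2,5]$,
$$\mathcal M_\delta Y=B+P+\mathrm{err},\qquad\|\mathrm{err}\|\leqslant\rho\sqrt q,\tag{10}$$
where $\rho=O(\varepsilon^{1/4}+R^{-1/2}\log R)+o(1)$ and
$$P(t)=\sum_{f\in F_q}\big[\psi_f(f(t-1)+y_f(0))-\psi_f(ft+y_f(0))\big].$$

*Step 4: the contradiction.* Norms are now taken on $[3,5]$. Since every $2f$ is an integer, $P(t+1)=-P(t)$. Thus $\|P^-\|=\|P\|/\sqrt2$.

All frequencies of $P$ have modulus at least $q$. Since $2f$ is odd, the frequency $f\in F_q$ has a coefficient of modulus $2|a_{f,1}|\geqslant2/\pi^2$. Hence $\|P\|\geqslant c_0\sqrt q$ for an absolute constant $c_0>0$.

To bound $B$, apply $\mathcal M_\beta$ to (10), with $\beta=q^{-3/4}$. We have:

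- $\|B-\mathcal M_\beta B\|\leqslant2\beta q^{9/8}=O(q^{3/8})$;
- $\|\mathcal M_\beta\mathcal M_\delta Y\|\leqslant\beta^{-1/2}\int_0^5|Y|=O(q^{3/8}\log q)$, by (5);
- $\|\mathcal M_\beta P\|\leqslant\|P\|/(\beta q)=o(\|P\|)$.

So $\|B\|\leqslant\rho\sqrt q+o(\|P\|)$. On the other hand, (5) gives $\|(\mathcal M_\delta Y)^-\|=O(\sqrt{\log q})$. Taking negative parts in (10) yields
$$\|P\|/\sqrt2\leqslant2\rho\sqrt q+o(\|P\|).$$
This is false when $R$ is large, $\varepsilon$ is small and $C$ is large enough. □

### 4.2 The two losses add up

**Theorem 7 (Necessary channels)** *There are constants $c,K>0$ such that $N(C,\Delta)\geqslant C+\lambda+c\lg C-K$ for all $C\geqslant1$ and $\Delta\geqslant1$.*

**Proof.** Let $N$ channels suffice. Our instances have total share $C$, so that $\mathrm{LB}(C)=C$. By Lemma 2, they have periodic schedules on $N$ channels of cost at most $C+1$.

Each instance contains the messages of Lemma 6, with $f_*$ adjusted to make the total share equal to $C$. Let $L$ be the load of these unit-length messages. If $C<C_0$ we take $F$ empty. In all cases, the left-hand side of (4) is at least $c_1\lg C-O(1)$.

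*Case $\Delta\leqslant(2C)^{60}$.* We use no other message, and take $A=N\geqslant L$. By Lemma 1,
$$\sum_fJ_f+\langle N-L\rangle\leqslant N-C+1 .$$
Hence $N\geqslant C+c_1\lg C-O(1)$. This suffices, since $\lambda\leqslant\frac{c_1}2\lg C+O(1)$.

*Case $\Delta>(2C)^{60}$.* Let $G=2^{14}$, and let $n$ be the largest integer with $G^{2^{n+1}}\leqslant\sqrt\Delta$. Then $n\geqslant\max(0,\lambda-7)$. Add the chain $(n,G)$, scaled so that $\ell_{n+1}=s=\Delta^{-1/2}$. All lengths lie in $[1/\Delta,1]$, and
$$H_{n-d}\geqslant32(d+1)^2\qquad(0\leqslant d\leqslant n).$$
We may assume $N\leqslant C+\lambda+\lg C$, so that $sN^2=O(1)$.

Cut time into cells of length $s$. Let $L_0(t)$ count the unit-length broadcasts that cover the whole cell containing $t$. Each broadcast covers at most two cells partially. So the long-run average of $L-L_0$ is at most $2sN$, and that of $(L-L_0)^2$ is at most $2sN^2=O(1)$.

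Put $A=N-n-1$. In a cell where $L_0-A=d+1\geqslant1$, the chain has at most $n-d$ channels. By Lemma 5, it costs at least $32(d+1)^2s$ there. Since
$$((L-A)^+)^2\leqslant2((L_0-A)^+)^2+2(L-L_0)^2,$$
the chain has cost at least $16\langle((L-A)^+)^2\rangle-O(1)$.

The unit-length messages have total share at least $C-1/2$. Lemma 1 therefore gives
$$\sum_fJ_f+\langle A-L\rangle+16\big\langle((L-A)^+)^2\big\rangle\leqslant A-C+O(1).$$
As $A$ and $L$ are integers, $|A-L|\leqslant A-L+2((L-A)^+)^2$. Lemma 6 now yields $A-C\geqslant c_1\lg C-O(1)$, which proves the theorem. □

## 5 A schedule that reaches the square-root bound

**Theorem 8 (Sufficient channels)** *There is a constant $K$ such that, for every instance and every $C\geqslant1$, we have $\mathrm{OPT}_N\leqslant\mathrm{LB}(C)$ for some integer*
$$N\leqslant C+\lg\lg\max\big(2,\min(\Delta,1/p_{\min})\big)+K\lg(2C).$$
*Here $p_{\min}$ refers to popularities summing to 1.*

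**Proof.** Scale the total share to a value $U\geqslant1$, to be chosen later. Let $r$ be as in Lemma 3. We construct a random schedule with
$$\text{at most }U+r+O(\lg2U)\text{ channels, and cost at most }U+O(\lg2U).\tag{11}$$

*Design of the schedule.* If all messages were sent with their ideal periods and independent phases, the load could fluctuate by about $\sqrt U$. We cancel these fluctuations by letting messages with small keys slow down or speed up in response to those with larger keys.

This requires separated time scales, which we create by setting aside $O(\lg2U)$ octaves and treating them by Lemma 4. The remaining overflows are so rare that the reserve channels of Lemma 3 can serve the affected requests.

*The batches.* Give $M_i$ the *weight* $\omega_i=\min(u_i,1)$. Then
$$1/\tau_i=\omega_i/\sigma_i,\qquad u_i=\omega_i\max(u_i,1),\qquad\ell_i=\sigma_i\max(u_i,1).$$
Let $q=\lceil3\lg U\rceil+2$ and $V_0=256K_1^2q$, where $K_1\geqslant1$ is the absolute constant of Lemma 9 below. List the messages by increasing key. For $b=0,1,\dots$, do the following.

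1. Form *batch* $b$ from the next messages, stopping when their weight reaches $V_b$. If the list runs out first, this possibly empty batch is the last one; set $B=b$ and stop. In either case the weight is at most $2V_b$. Let $\sigma_b^-$ and $\sigma_b^+$ be the smallest and largest keys of the batch.
2. Choose $h\geqslant0$ such that the messages of the batch with $4^h\leqslant\max(u_i,1)<4^{h+1}$ have weight at least $2^{-h-1}V_b$. Such an $h$ exists because $\sum_h2^{-h-1}=1$. These messages are the *regulators* of the batch, and $A_b$ denotes their total share.
3. Put $g_b=2^{h+1}$, $V_{b+1}=g_bV_b$ and $S_b=g_b^2\sigma_b^+$. Set aside all remaining messages of key less than $9g_bS_b$.

For $b<B$, the regulators satisfy
$$A_b\geqslant V_{b+1}/4,\qquad g_b^2\sigma_b^-/4\leqslant\ell_i\leqslant S_b .\tag{12}$$
For every nonempty batch $c>b$, step 3 and induction give
$$S_b/\sigma_c^-\leqslant9^{-(c-b)}\,V_b/V_c .\tag{13}$$

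By (12), $\prod_{b<B}g_b\leqslant4U$, so $B=O(\lg2U)$. The keys set aside at stage $b$ span $O(\lg g_b)$ octaves. By Lemma 4, all the messages set aside have total overhead $O(\lg2U)$. We give them their own channels. It remains to schedule the union $X$ of the batches.

*Description of the schedule.* Each message of $X$ receives an independent uniform phase $\varphi_i\in[0,1)$. It has a clock
$$x_i(t)=\varphi_i+\frac1{\tau_i}\int_0^tv_i(s)\,ds\qquad(t\in\mathbb R),$$
whose speed $v_i\in[\frac12,\frac32]$ is defined below. A broadcast of $M_i$ is *planned* whenever $x_i$ is an integer. The *noise* of $M_i$ is
$$\xi_i(t)=\lfloor x_i(t)\rfloor-\lfloor x_i(t-\ell_i)\rfloor-\big(x_i(t)-x_i(t-\ell_i)\big),$$
and $\Xi_b$ is the total noise of batch $b$. For $b<B$, define the averaging operator
$$\kappa_bZ(t)=\sum_{i\text{ regulator of }b}\frac{u_i}{A_b}\cdot\frac1{\ell_i}\int_{t-\ell_i}^tZ(s)\,ds .$$

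Speeds are defined from the last batch down to the first. Messages that are not regulators have speed 1. Put $Z_B=\Xi_B$. Given $Z_{b+1}$, let $\bar Z_{b+1}$ be its truncation to $[-A_b/2,A_b/2]$. The regulators of batch $b$ have speed $1-\bar Z_{b+1}/A_b$, and we put
$$Z_b=\Xi_b+Z_{b+1}-\kappa_bZ_{b+1}.\tag{14}$$
The speeds in a batch thus depend only on the phases in later batches.

Batch $b<B$ has planned load equal to its total share plus $\Xi_b-\kappa_b\bar Z_{b+1}$. The total planned load is therefore
$$L=u(X)+Z_0+\sum_{b<B}\kappa_b\big(Z_{b+1}-\bar Z_{b+1}\big).\tag{15}$$

We *cancel* a planned broadcast if $L>u(X)+V_0+1$ at its starting time. The surviving broadcasts have load at most $u(X)+V_0+1$: at any time, consider the one in progress that started last.

Finally, on $r$ further channels we run a periodic *reserve* schedule of cost at most $19W^2=38U^2$, which exists by Lemmas 2 and 3. It is given an independent uniform shift. The number of channels is as claimed in (11).

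*Analysis of the schedule.* The key estimate is the following.

**Lemma 9 (Residual fluctuations)** *There is an absolute constant $K_1$, independent of $V_0$, such that*
$$\|Z_b(t)\|_k\leqslant K_1\sqrt{kV_b}\qquad\text{for all }t,\ b\text{ and }2\leqslant k\leqslant V_0 .$$
*This remains true if the phase of one message is replaced by a function of the phases in later batches.*

We first use the lemma to finish the proof of the theorem.

*Cost of the planned broadcasts.* A message of speed 1 costs $u_i$. For a regulator, each gap $g$ satisfies
$$g^2\leqslant\int_{\rm gap}v_i\cdot\int_{\rm gap}\frac1{v_i}=\tau_i\int_{\rm gap}\frac1{v_i}.$$
Its cost is therefore at most $u_i\sup_tE[1/v_i(t)]$.

Write $Z=Z_{b+1}(t)$. This variable has mean zero, since the noises do and (14) is linear. Hence $|E\bar Z|\leqslant2E[Z^2]/A_b$. Also, $1/(1-z)\leqslant1+z+2z^2$ for $|z|\leqslant1/2$. So the regulators of batch $b$ cost at most
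$$A_b+4\sup_tE[Z_{b+1}(t)^2]/A_b=A_b+O(1),$$
by Lemma 9 and (12). The planned broadcasts have total cost at most $u(X)+O(B)$.

*Cost of the cancellations.* Apply Lemma 9 with $k=q$. The choice of $V_0$ gives $\|Z_0(t)\|_q\leqslant V_0/2$ and $\|Z_{b+1}(t)\|_q\leqslant A_b/4$. Therefore
$$\Pr\{Z_0(t)>V_0\}\leqslant2^{-q},\qquad E\big|Z_{b+1}(t)-\bar Z_{b+1}(t)\big|\leqslant A_b2^{-q}.$$
By (15) and Markov's inequality,
$$\Pr\{L(t)>u(X)+V_0+1\}\leqslant(1+U)2^{-q}\leqslant U^{-2}.\tag{16}$$

We need this estimate at the starting times of $M_i$. Fix all the other phases. For each $t$, exactly one phase $\varphi_i(t)$ makes $M_i$ start at $t$, and it depends only on the later batches. By a change of variable, the expected number of cancelled broadcasts of $M_i$ starting in $[0,T]$ is
$$\int_0^TE\Big[\frac{v_i(t)}{\tau_i}\,\mathbf 1\big\{L(t)>u(X)+V_0+1\text{ when }\varphi_i=\varphi_i(t)\big\}\Big]dt .$$
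By the last sentence of Lemma 9, estimate (16) holds with this phase too. The integral is thus at most $3T/(2\tau_iU^2)$.

Planned gaps have length at most $2\tau_i$. So, for each message, the expected long-run fraction of requests whose next planned broadcast is cancelled is at most $3/U^2$. We let the reserve schedule serve these requests. By independence, this adds at most $(3/U^2)\cdot38U^2=O(1)$ to the cost, which proves (11).

*Conclusion.* Write the cost bound in (11) as $U+w$, with $w=K_2\lg(2U)$. Take $U=C+K_3\lg(2C)$, where the constant $K_3$ is large enough that $U-w\geqslant C$ for every $C\geqslant1$. Then
$$U+w\leqslant\frac{U^2}{U-w}\leqslant\frac{U^2}C=\mathrm{LB}(C).$$
The number of channels is $C+r+O(\lg2C)$. Lemma 2 and the bound on $D$ in Lemma 3 complete the proof. □

**Proof of Lemma 9.** Reveal the phases one at a time, from the last batch to the first. When $\varphi_i$ is revealed, the speed $v_i$ is already known. The number of starts of $M_i$ in an interval of length $s$ is then an unbiased rounding, up or down, of a known number at most $3s/(2\tau_i)$. Its conditional variance is at most $\min(1,3s/(2\tau_i))$.

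Consequently, the $\xi_i(t)$ are martingale differences bounded by 1, with conditional variances at most $\frac32\omega_i$. By (1), and since $k\leqslant V_b$,
$$\|\Xi_b(t)\|_k=O(\sqrt{kV_b}).\tag{17}$$

The increment $\xi_i(t)-\xi_i(t-s)$ is a difference of two centered counts over intervals of length $s$. It is bounded by 2 and has conditional variance at most $6s/\tau_i=6s\,\omega_i/\sigma_i$. For $0\leqslant s\leqslant S_b$, the sum of these variances over the batches $c>b$ is at most $\sum_{c>b}12S_bV_c/\sigma_c^-\leqslant2V_b$, by (13). Thus
$$\Big\|\sum_{c>b}\big(\Xi_c(t)-\Xi_c(t-s)\big)\Big\|_k=O(\sqrt{kV_b}).\tag{18}$$
If one phase is replaced as in the statement, the other terms still form a martingale. The exceptional term is bounded by 2, so (17) and (18) continue to hold.

Let $z_b=\sup_t\|Z_b(t)\|_k$. We prove $z_b\leqslant K_1\sqrt{kV_b}$ by downward induction. For $b=B$ this is (17).

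Let $b<B$. Unrolling (14) gives
$$Z_{b+1}=\sum_{c>b}\Xi_c-\sum_{b<c<B}\kappa_cZ_{c+1}.$$
Shifting an average of length $\ell$ by $s$ changes it by at most $2s/\ell$ times the supremum of the norm of the integrand. For $0\leqslant s\leqslant S_b$, inequalities (12), (13) and the induction hypothesis give
$$\|\kappa_cZ_{c+1}(t)-\kappa_cZ_{c+1}(t-s)\|_k\leqslant\frac{8S_b}{g_c^2\sigma_c^-}\,z_{c+1}\leqslant\frac4{9^{c-b}}\cdot\frac{V_b}{V_{c+1}}\,z_{c+1}\leqslant\frac{4K_1}{9^{c-b}}\sqrt{kV_b}.$$
The sum over $c>b$ is at most $\frac12K_1\sqrt{kV_b}$.

Finally, $Z_{b+1}(t)-\kappa_bZ_{b+1}(t)$ is an average of increments $Z_{b+1}(t)-Z_{b+1}(t-s)$ with $0\leqslant s\leqslant S_b$. By (14), (17) and (18),
$$z_b\leqslant\big(O(1)+K_1/2\big)\sqrt{kV_b}.$$
The induction closes for a large enough absolute constant $K_1$. □

## 6 The gap on a given number of channels

**Theorem 10 (Worst-case gap)** *Uniformly in $C\geqslant1$ and $\Delta\geqslant1$,*
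$$\Gamma(C,\Delta)=\Theta\!\left(\frac{C\,\Delta^{1/(2^{C+1}-2)}}{1+(C-\lambda)^+}\right).$$
*Moreover, $\Gamma(C,\Delta)=(1+o(1))\,C/(C-\lambda)$ as $C-\lambda\to\infty$.*

**Proof.** Put $G=\Delta^{1/(2^{C+1}-2)}$ and $j=C-\lambda$. Let $K$ be valid in both Theorems 7 and 8.

Lemma 3 gives $\Gamma\leqslant18CG$, which is the upper bound when $j$ is at most a constant. For larger $j$, put $C'=\lfloor j-K\lg(2j)\rfloor$. Theorem 8 gives $N(C',\Delta)\leqslant C$, and so $\Gamma\leqslant C/C'$.

If $G\geqslant16$, the chain $(C,G)$ has length ratio at most $\Delta$ and satisfies $\mathrm{LB}(C)\leqslant1/(4C)$. By Lemma 5, it has $\mathrm{OPT}_C\geqslant G/512$. Thus $\Gamma\geqslant CG/128$.

In all cases, put $C''=\lceil j^++K\rceil+1$. Theorem 7 gives $N(C'',\Delta)>C$. So some instance has $\mathrm{OPT}_C>\mathrm{LB}(C'')$, and $\Gamma\geqslant C/C''$. This is the lower bound when $G<16$.

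The last assertion holds because $C'\sim C''\sim j$. □

We can now quantify the remark of [9] on the effect of a single channel.

**Corollary 11** *For fixed $C$, the supremum of $\mathrm{OPT}_C/\mathrm{OPT}_{C+1}$ over instances of length ratio at most $\Delta$ is $\Theta(\Delta^{1/(2^{C+1}-2)})$.*

**Proof.** The upper bound follows from Lemma 3 and $\mathrm{OPT}_{C+1}\geqslant\mathrm{LB}(C+1)$. For the lower bound we may assume $G\geqslant16$. Giving each message of the chain $(C,G)$ its own channel costs $\sum u_a^2\leqslant1/12$, whereas $\mathrm{OPT}_C\geqslant G/512$. □

**Remark ▶** We have not determined the coefficient of $\lg C$. We also do not know whether this term is needed when, at total share $C$, every message has share at most 1. ◀

## Appendix A: Proof of Lemma 4

We treat separately the messages with $u_i>1$ and those with $u_i\leqslant1$. For each of these two sets $X$, we use $\lceil u(X)\rceil$ channels and obtain cost at most $2u(X)-\lceil u(X)\rceil+O(1)$. This gives overhead $O(1)$.

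When a set of share $n$ is scheduled on $r$ channels, call its cost minus $(2n-r)$ its *excess*. We must bound the total excess.

**Bundles.** Consider a set of share $n$ in which the numbers $\ln\tau_i$ span an interval of length $\varepsilon\leqslant\ln2$. Let $r\geqslant n/2$ be an integer. Concatenate the messages, and repeat this string on $r$ channels with equally spaced offsets. This is a periodic form of McNaughton's wrap-around rule [11].

Every message then has period $\sum_iu_i\tau_i/r$, so the cost is
$$\frac1r\Big(\sum_iu_i\tau_i\Big)\Big(\sum_i\frac{u_i}{\tau_i}\Big)\leqslant\frac1r\Big(n^2+2\varepsilon^2\sum_{i<j}u_iu_j\Big).$$
Let $n^-$ be the share of the set with any one message omitted. Since $\sum_{i<j}u_iu_j\leqslant nn^-$, the excess is at most
$$(n-r)^2/r+4n^-\varepsilon^2.\tag{19}$$

**Messages with $u_i>1$.** Here the keys are the periods. Sort by increasing period, and form bundles greedily. Suppose the current bundle has share $n$ and first period $\tau$. The next message, of period $\tau'$, joins it if $n\ln(\tau'/\tau)\leqslant1$, and otherwise starts a new bundle.

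Omitting the last message of a bundle gives $n^-\varepsilon\leqslant1$. Hence $\sum n^-\varepsilon^2\leqslant\sum\varepsilon\leqslant\ln2$. Every bundle except the last satisfies $1/n<\ln(\tau'/\tau)$, where $\tau'$ is the first period of the next bundle. Hence $\sum1/n\leqslant1+\ln2$.

Let $T_k$ be the total share of the first $k$ bundles, and give bundle $k$ exactly $r=\lceil T_k\rceil-\lceil T_{k-1}\rceil$ channels. Then $|n-r|<1$ and $r\geqslant\lfloor n\rfloor\geqslant n/2$. By (19), the total excess is $O(1)$.

**Messages with $u_i\leqslant1$.** Here the keys are the lengths. Rescale time so that $1\leqslant\ell_i<2$. Then $\tau_i\geqslant1$ and $u_i<2/\tau_i$.

Sort by increasing period, and put the $i$th message into *block* number $\lceil u_1+\dots+u_i\rceil$. There are $\lceil u(X)\rceil$ blocks, all nonempty. Let $t_k$ be the smallest period in block $k$.

For every block $k$ but the final one, the share of the first $k$ blocks falls short of $k$ by less than the share of the next message. So any $r$ consecutive blocks, starting at block $k$ and not including the final block, have a share $n$ with
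$$|n-r|\leqslant\min(1,2/t_k).\tag{20}$$
The final block has share at most 2.

Block $k$ has *level* $h\geqslant0$ if $2^h\leqslant t_k<2^{h+1}$. Fix a level, and put $\eta=2^{-h}$ and $\theta=\eta^{1/12}$. A block is *wide* if it is the last of its level or if $\gamma_k=\ln(t_{k+1}/t_k)>\theta$. Otherwise it is *narrow*. The level contains at most $1+1/\theta$ wide blocks.

*Wide blocks.* Each wide block gets one channel. Let $n\leqslant2$ be its share, and put $\alpha=\eta^{1/6}/2$. Release $M_i$ with period $\tau_in/(1-\alpha)$ and an independent uniform phase, and serve the releases in order of arrival. The average load is $1-\alpha$. Without queueing delays, the cost would be $n^2/(1-\alpha)$.

Condition on the phase of $M_i$, and consider one of its releases. The work released during the preceding $j$ time units, $j\geqslant1$, is at most $(1-\alpha)j+2+Z_j$. Here $Z_j$ is a sum of independent centered variables bounded by 2, of total variance at most $2j$. The delay of the release is therefore at most
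$$3+\sum_{j\geqslant1}(Z_j-\alpha j)^+ .$$
By (1), $E[Z_j^6]=O(j^3)$. So $E(Z_j-\alpha j)^+\leqslant E[Z_j^6]/(\alpha j)^5=O(\alpha^{-5}j^{-2})$, and the expected delay is $O(\alpha^{-5})$.

The popularities in the block sum to $\sum2u_i/\tau_i\leqslant4\eta$. The excess is thus at most $(n-1)^2+O(\alpha+\eta\alpha^{-5})$. By (20), this is $O(\eta^{1/6})$, except for the final block, where it is $O(1)$.

*Narrow blocks.* Cut each maximal run of narrow blocks greedily into bundles. A bundle of $r$ blocks is extended for as long as it keeps $r\varepsilon\leqslant\theta$, where $\varepsilon$ is the sum of its numbers $\gamma_k$. A single narrow block always qualifies. Give the bundle $r$ channels. By (19) and (20), its excess is at most $4\eta^2/r+8\theta\varepsilon$.

Within the level, $\sum\varepsilon\leqslant\ln2$. At most $1+1/\theta$ bundles are followed by a wide block. Any other bundle is followed by a narrow block $k$ with $(r+1)(\varepsilon+\gamma_k)>\theta$, and so satisfies $1/r\leqslant2(\varepsilon+\gamma_k)/\theta$. Hence $\sum1/r=O(1/\theta)$.

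Apart from the final block, the total excess at level $h$ is
$$O\big(\eta^{1/6}/\theta+\eta^2/\theta+\theta\big)=O(2^{-h/12}).$$
Summing over $h\geqslant0$ completes the proof. □
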